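\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{A Short Convergence Proof for Computing Rate-Distortion-Perception Functions by Exact Alternating Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Computing RDP Functions}
\institute{}
\maketitle

\begin{abstract}
The information Rate-Distortion-Perception (RDP) function of a finite source can be computed by minimizing alternately over the channel and the reconstruction distribution. For this iteration, with subproblems solved exactly, Chen, Chen, Niu and Wu obtained the error bound $C/n$ under a Kullback--Leibler perception constraint, and $\varepsilon C/((1+\varepsilon)^n-1)$ for the Wasserstein problem with entropy regularization $\varepsilon$. Here $C$ is the divergence of an optimal reconstruction distribution from the initial one. In this paper, we prove both bounds together, with the same constant, from one convexity inequality on the segment joining the current iterate to an optimizer. The proof uses no multipliers, no derivatives and no Pythagorean inequality. It needs only a nonempty compact convex feasible set, so it also covers inactive constraints and the unregularized Wasserstein problem.
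\end{abstract}

\section{Introduction}

A lossy compression scheme is judged by its rate, by its distortion, and increasingly by how natural its output looks. Rate-Distortion (RD) theory describes the first two criteria \cite{CT06}. \emph{Rate-Distortion-Perception} (RDP) theory accounts for the third by requiring the distribution of the reconstruction to be close to that of the source \cite{BM19}; see \cite{CK26} for an overview.

The RDP function seldom has a closed form, and methods for computing it build on the Blahut--Arimoto algorithm \cite{Ari72,Bla72}. They include a Sinkhorn-type method based on Wasserstein barycenters \cite{WBM23} and alternating schemes for $f$-divergence constraints with fixed multipliers \cite{SSK24}. Extending the constrained Blahut--Arimoto algorithm \cite{CBA23}, Chen, Chen, Niu and Wu \cite{CCNW25} proposed the IAS-II algorithm. Their main result is that its outer iteration converges at rate $O(1/n)$, both for the Kullback--Leibler (KL) divergence \cite[Theorem 3]{CCNW25} and for the regularized Wasserstein metric, where the bound is geometric \cite[Theorem 5]{CCNW25}. The two cases are proved separately, with three lemmas each. The principal lemmas are computations with the optimal multipliers of a subproblem, and are stated for points at which both constraints are tight.

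Shorter routes to such bounds come from general theory. Csisz\'ar and Tusn\'ady \cite{CT84} combine a three-point property, which is the Pythagorean inequality for information projections \cite{Csi75}, with a four-point property, which is the log-sum inequality. The resulting five-point property gives sublinear rates, and a strong form of it gives linear rates \cite[Theorem 2.3]{LA23}. Alternatively, Blahut--Arimoto iterations can be viewed as Bregman proximal or mirror descent steps \cite{HSF23}, whose analysis again rests on a three-point inequality \cite{ChT93,LFN18}. These are the simplest earlier arguments we know. Applied here, they first derive a three-point inequality for joint distributions from the optimality of the iterate, and then use the log-sum inequality to compare joint distributions with their marginals.

In this paper, we show that the first stage can be omitted. We mix the iterate with an optimizer, and subtract from the objective a multiple of the divergence to the reconstruction distribution \emph{of that mixture}. What remains is convex, lies below the objective, and equals it at the mixture. The definition of convexity then gives the one-step estimate in a single line, namely \eqref{eq:chain}. The form of the constraints plays no role, so one proof serves both cases. Like the two theorems it reproves, our result counts outer iterations on finite alphabets and takes each subproblem to be solved exactly. The convergence of the inner solvers is a separate statement \cite[Theorems 2 and 4]{CCNW25}, which we neither use nor reprove.

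Our contribution is this derivation. The one-step estimate itself appears in \cite{CCNW25}, and without regularization it is the five-point property of \cite{CT84}. Telescoping it goes back to Arimoto \cite{Ari72} and Csisz\'ar \cite{Csi74}, and geometric weights are used in \cite{LFN18,LA23,CCNW25}. The idea of comparing a minimizer with mixtures, instead of differentiating, comes from proofs of the Pythagorean inequality by Tops{\o}e \cite{Top79} and by Csisz\'ar and Mat\'u\v{s} \cite{CM03}. Subtracting an entropy while retaining convexity is the idea behind relative strong convexity \cite{LFN18}.

Section~\ref{sec:rdp} fixes the notation, and Section~\ref{sec:alg} puts both versions of the algorithm in a common form. Section~\ref{sec:conv} contains the proof. Section~\ref{sec:ex} tests the constant on an exactly solvable example, and Section~\ref{sec:end} concludes.

\section{The RDP functions}\label{sec:rdp}

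Let the source have $M$ letters, with probabilities $p_i>0$, and let the reconstruction alphabet have $N$ letters. A channel is a nonnegative $M\times N$ matrix $\bm w$ whose rows sum to one. Its reconstruction distribution and its mutual information are
\[
q_j(\bm w)=\sum_i p_iw_{ij},\qquad
I(\bm w)=\sum_{i,j}p_iw_{ij}\log\frac{w_{ij}}{q_j(\bm w)}.
\]
We write $\KL(\bm q\|\bm r)=\sum_jq_j\log(q_j/r_j)$. A term with zero coefficient counts as zero, and $u\log(u/0)=+\infty$ for $u>0$.

\begin{definition}[The information RDP function \cite{BM19}]
For a distortion matrix $(d_{ij})$, a perception measure $d$ and levels $D,P$,
\begin{equation}\label{eq:rdp}
R(D,P)=\min_{\bm w}\Big\{I(\bm w):\ \sum_{i,j}p_iw_{ij}d_{ij}\le D,\ \ d(\bm p,\bm q(\bm w))\le P\Big\}.
\end{equation}
\end{definition}

We assume throughout that \eqref{eq:rdp} is feasible. The two perception measures of interest are $\KL(\bm p\|\bm q)$, with $M=N$, and the Wasserstein metric, that is, the least value of $\sum_{i,j}c_{ij}\Pi_{ij}$ over all couplings $\bm\Pi$ of $\bm p$ and $\bm q$. The cost $c_{ij}=\mathbf 1_{i\ne j}$ gives the total variation (TV) distance.

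We use two textbook facts \cite[Sections 2.6 and 2.7]{CT06}. First, $\KL(\bm q\|\bm r)\ge0$ for probability vectors, with equality only if $\bm q=\bm r$. Second, $(u,v)\mapsto u\log(u/v)$ is convex on $[0,\infty)^2$, which is the log-sum inequality.

\section{The IAS-II algorithm}\label{sec:alg}

Let $\varepsilon\ge0$. Let $K$ be a nonempty compact convex set of pairs $\bm z=(\bm w,\bm\Pi)$, where $\bm w$ is a channel and $\bm\Pi$ is a nonnegative $M\times N$ matrix with
\begin{equation}\label{eq:marg}
\sum_i\Pi_{ij}=\sum_ip_iw_{ij}=:q_j(\bm z)\qquad\text{for all }j.
\end{equation}
The problem is to minimize, over $\bm z\in K$ and probability vectors $\bm r$,
\[
g(\bm z,\bm r)=\sum_{i,j}p_iw_{ij}\log\frac{w_{ij}}{r_j}+\varepsilon H(\bm\Pi),
\qquad H(\bm\Pi)=\sum_{i,j}\Pi_{ij}\log\Pi_{ij}.
\]
Splitting the logarithm gives
\begin{equation}\label{eq:split}
g(\bm z,\bm r)=I(\bm w)+\varepsilon H(\bm\Pi)+\KL(\bm q(\bm z)\|\bm r),
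\end{equation}
so $\bm q(\bm z)$ is the unique best $\bm r$ for a given $\bm z$. Starting from a probability vector $\bm r^1$, alternating minimization therefore reads
\begin{equation}\label{eq:iter}
\bm z^n=(\bm w^n,\bm\Pi^n)\in\mathop{\rm arg\,min}_{\bm z\in K}g(\bm z,\bm r^n),
\qquad \bm r^{n+1}=\bm q(\bm z^n).
\end{equation}
Put $g_n=g(\bm z^n,\bm r^n)$, and fix any global minimizer $(\bm z^*,\bm r^*)$ of $g$, with value $g^*$. All these minimizers exist because $g$ is lower semicontinuous on a compact set. By \eqref{eq:split},
\begin{equation}\label{eq:opt}
\bm r^*=\bm q(\bm z^*),\qquad g(\bm z^*,\bm r)=g^*+\KL(\bm r^*\|\bm r).
\end{equation}
The two outer iterations analyzed in \cite{CCNW25} are the following instances of \eqref{eq:iter}.

\subsection{KL divergence case}\label{sec:kl}

Take $\varepsilon=0$ and let $\bm w$ range over the feasible set of \eqref{eq:rdp}. This set is compact and convex, since $\KL(\bm p\|\cdot)$ is lower semicontinuous and convex. The variable $\bm\Pi$ does not enter the objective, and we set $\Pi_{ij}=p_iw_{ij}$. By \eqref{eq:split}, $g^*=R(D,P)$.

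\subsection{Wasserstein distance case}\label{sec:w}

Let $K$ be the polytope of pairs satisfying \eqref{eq:marg} and
\[
\sum_j\Pi_{ij}=p_i\ \ \text{for all }i,\qquad
\sum_{i,j}p_iw_{ij}d_{ij}\le D,\qquad
\sum_{i,j}c_{ij}\Pi_{ij}\le P.
\]
A channel is feasible for \eqref{eq:rdp} exactly when it occurs in such a pair. Hence $g^*=R(D,P)$ when $\varepsilon=0$. For $\varepsilon>0$ this is the entropy-regularized problem of \cite{CCNW25}.

\section{Convergence Analysis}\label{sec:conv}

We first estimate the progress made in one step.

\begin{lemma}\label{lem:step}
For every $n\ge1$, the iterates \eqref{eq:iter} satisfy
\[
g_n-g^*+(1+\varepsilon)\KL(\bm r^*\|\bm r^{n+1})\le \KL(\bm r^*\|\bm r^n).
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite, so that $g_n\le g(\bm z^*,\bm r^n)<\infty$ by \eqref{eq:opt}. Fix $0<t<1$ and let
\[
\bm y=(1-t)\bm z^n+t\bm z^*\in K,\qquad
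\bm s=\bm q(\bm y)=(1-t)\bm r^{n+1}+t\bm r^*.
\]
Columns with $s_j=0$ vanish in both $\bm z^n$ and $\bm z^*$, and we omit them. In the other columns $r^n_j>0$, because $g(\cdot,\bm r^n)$ is finite at both points. For $\bm z$ on the segment $[\bm z^n,\bm z^*]$, write $\bm q=\bm q(\bm z)$ and define
\[
h(\bm z)=g(\bm z,\bm r^n)-(1+\varepsilon)\KL(\bm q\|\bm s).
\]
Then $h\le g(\cdot,\bm r^n)$, with equality at $\bm y$. Moreover $h$ is convex, since $\bm q$ is linear in $\bm z$ and, by \eqref{eq:marg},
\[
h(\bm z)=\sum_{i,j}p_iw_{ij}\log\frac{w_{ij}}{q_j}
+\varepsilon\sum_{i,j}\Pi_{ij}\log\frac{\Pi_{ij}}{q_j}
+\sum_jq_j\log\frac{s_j^{1+\varepsilon}}{r_j^n}.
\]
As $\bm z^n$ minimizes $g(\cdot,\bm r^n)$ on $K$, we obtain
\begin{equation}\label{eq:chain}
g_n\le g(\bm y,\bm r^n)=h(\bm y)\le(1-t)h(\bm z^n)+t\,h(\bm z^*)\le(1-t)g_n+t\,h(\bm z^*).
\end{equation}
Hence, by \eqref{eq:opt},
\[
g_n\le h(\bm z^*)=g^*+\KL(\bm r^*\|\bm r^n)-(1+\varepsilon)\KL(\bm r^*\|\bm s).
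\]
As $t\to0$, $\KL(\bm r^*\|\bm s)$ tends to $\KL(\bm r^*\|\bm r^{n+1})$ in $[0,\infty]$, and the lemma follows. \qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $K$ and $\varepsilon\ge0$ be as in Section~\ref{sec:alg}, and suppose that $C=\KL(\bm r^*\|\bm r^1)$ is finite. Then, for every $n\ge1$, the iterates \eqref{eq:iter} satisfy
\[
0\le g_n-g^*\le\frac{C}{\sum_{k=1}^{n}(1+\varepsilon)^{k-1}}\le\frac Cn.
\]
\end{theorem}

\begin{proof}
Both updates in \eqref{eq:iter} are minimizations, so $g^*\le g_{k+1}\le g(\bm z^k,\bm r^{k+1})\le g_k$. By Lemma~\ref{lem:step} and induction, every $\KL(\bm r^*\|\bm r^k)$ is finite. Multiply the lemma at step $k$ by $(1+\varepsilon)^{k-1}$ and add. The divergences telescope, and
\begin{align*}
(g_n-g^*)\sum_{k=1}^n(1+\varepsilon)^{k-1}
&\le\sum_{k=1}^n(1+\varepsilon)^{k-1}(g_k-g^*)\\
&\le C-(1+\varepsilon)^n\KL(\bm r^*\|\bm r^{n+1})\le C.
\end{align*}
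Finally, each of the $n$ weights is at least one. \qed
\end{proof}

The constant $C$ is finite whenever $\bm r^1$ is positive, and $C\le\log N$ when $\bm r^1$ is uniform. Under the hypothesis $C<\infty$, we now read off the two cases.

\subsection{KL divergence case}

In the setting of Section~\ref{sec:kl}, Theorem~\ref{thm:main} says that
\[
0\le\sum_{i,j}p_iw^n_{ij}\log\frac{w^n_{ij}}{r^n_j}-R(D,P)\le\frac Cn\qquad(n\ge1).
\]
This is \cite[Theorem 3]{CCNW25}, with the constant obtained in its proof. The same bound holds for any perception measure that is convex and lower semicontinuous in its second argument, because Section~\ref{sec:kl} uses nothing else.

\subsection{Wasserstein metric case}

In the setting of Section~\ref{sec:w} with $\varepsilon>0$, summing the geometric series gives
\[
0\le g(\bm z^n,\bm r^n)-g(\bm z^*,\bm r^*)\le\frac{\varepsilon C}{(1+\varepsilon)^n-1}\le\frac Cn\qquad(n\ge1).
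\]
This is \cite[Theorem 5]{CCNW25}, again with the same constant, and it includes the TV distance. For $\varepsilon=0$, which is not covered there, we get $0\le g_n-R(D,P)\le C/n$ for every choice of the minimizers in \eqref{eq:iter}.

\begin{remark}
In neither case have we assumed that a constraint is tight, that multipliers exist, or that the iterates have positive entries. In particular, the bounds hold at $P=0$ and at $D=0$ whenever the problem is feasible.
\end{remark}

\section{An Exact Example}\label{sec:ex}

The following example is not needed for the proof. It shows that when $\varepsilon=0$, and for any fixed $n$, the bound $C/n$ in Theorem~\ref{thm:main} cannot be replaced by $\theta C/n$ with a constant $\theta<1$ valid for all instances and starting points.

Take a uniform source on $M\ge2$ letters and $N=M+1$. Let $d_{ij}=0$ if $j\in\{i,N\}$ and $d_{ij}=1$ otherwise, and let $D=0$. Use the TV distance with $P=2$, so that the perception constraint is never tight. A channel is feasible exactly when its $i$th row is supported on $\{i,N\}$ for each $i$. Thus $g^*=0$, and $\bm r^*$ is the point mass at $N$.

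Suppose that $\bm r^k$ gives mass $\rho_k\in(0,1)$ to $N$ and spreads the rest uniformly. The optimal $i$th row is $\bm r^k$ conditioned on $\{i,N\}$. Therefore $\bm r^{k+1}$ has the same form, and
\[
g_k=-\log\Big(\rho_k+\frac{1-\rho_k}{M}\Big),\qquad
\frac{\rho_{k+1}}{1-\rho_{k+1}}=M\,\frac{\rho_k}{1-\rho_k}.
\]
Choose $\rho_1=1/(1+M^n)$. Then $\rho_n=1/(1+M)$, and so
\[
\frac{g_n-g^*}{C/n}=\frac{n\log\big((1+M)/2\big)}{\log(1+M^n)}\longrightarrow1
\qquad\text{as }M\to\infty.
\]

\section{Conclusion}\label{sec:end}

We have derived both convergence rates for the exact outer iteration of IAS-II from the convexity inequality \eqref{eq:chain} and a telescoping sum. The constants agree with those of \cite{CCNW25}. The distortion and perception constraints enter only through the compactness and convexity of the feasible set, and the factor $1+\varepsilon$ arises because the channel and the transport plan share their reconstruction marginal.

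\begin{thebibliography}{99}

\bibitem{Ari72}
Arimoto, S.: An algorithm for computing the capacity of arbitrary discrete memoryless channels. IEEE Trans. Inf. Theory \textbf{18}(1), 14--20 (1972)

\bibitem{Bla72}
Blahut, R.E.: Computation of channel capacity and rate-distortion functions. IEEE Trans. Inf. Theory \textbf{18}(4), 460--473 (1972)

\bibitem{BM19}
Blau, Y., Michaeli, T.: Rethinking lossy compression: the rate-distortion-perception tradeoff. In: Proc. International Conference on Machine Learning (2019)

\bibitem{CCNW25}
Chen, C., Chen, L., Niu, X., Wu, H.: A convergent primal-dual algorithm for computing rate-distortion-perception functions. arXiv:2508.13486 (2025)

\bibitem{WBM23}
Chen, C., Niu, X., Ye, W., Wu, S., Bai, B., Chen, W., Lin, S.-J.: Computation of rate-distortion-perception functions with Wasserstein barycenter. arXiv:2304.14611 (2023)

\bibitem{ChT93}
Chen, G., Teboulle, M.: Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. \textbf{3}(3), 538--543 (1993)

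\bibitem{CK26}
Chen, J., Khisti, A.: An overview of rate-distortion-perception theory. arXiv:2609.15580 (2026)

\bibitem{CBA23}
Chen, L., Wu, S., Ye, W., Wu, H., Zhang, W., Wu, H., Bai, B.: A constrained BA algorithm for rate-distortion and distortion-rate functions. arXiv:2305.02650 (2023)

\bibitem{CT06}
Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)

\bibitem{Csi74}
Csisz\'ar, I.: On the computation of rate-distortion functions. IEEE Trans. Inf. Theory \textbf{20}(1), 122--124 (1974)

\bibitem{Csi75}
Csisz\'ar, I.: $I$-divergence geometry of probability distributions and minimization problems. Ann. Probab. \textbf{3}(1), 146--158 (1975)

\bibitem{CM03}
Csisz\'ar, I., Mat\'u\v{s}, F.: Information projections revisited. IEEE Trans. Inf. Theory \textbf{49}(6), 1474--1490 (2003)

\bibitem{CT84}
Csisz\'ar, I., Tusn\'ady, G.: Information geometry and alternating minimization procedures. Statistics \& Decisions, Suppl. Issue \textbf{1}, 205--237 (1984)

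\bibitem{HSF23}
He, K., Saunderson, J., Fawzi, H.: A Bregman proximal perspective on classical and quantum Blahut-Arimoto algorithms. arXiv:2306.04492 (2023)

\bibitem{LA23}
L\'eger, F., Aubin-Frankowski, P.-C.: Gradient descent with a general cost. arXiv:2305.04917 (2023)

\bibitem{LFN18}
Lu, H., Freund, R.M., Nesterov, Y.: Relatively smooth convex optimization by first-order methods, and applications. SIAM J. Optim. \textbf{28}(1), 333--354 (2018)

\bibitem{SSK24}
Serra, G., Stavrou, P.A., Kountouris, M.: Alternating minimization schemes for computing rate-distortion-perception functions with $f$-divergence perception constraints. arXiv:2408.15015 (2024)

\bibitem{Top79}
Tops{\o}e, F.: Information theoretical optimization techniques. Kybernetika \textbf{15}(1), 8--27 (1979)

\end{thebibliography}

\end{document}
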